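# Attainability in Probability of Unstable Equilibria under Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hopkins and Posch showed that the basic Erev–Roth model of reinforcement learning has probability zero of converging to an equilibrium that is linearly unstable under the adjusted replicator dynamics. We show that their theorem does not extend to convergence in probability. We construct a non-generic $2\times2\times2$ game with such an equilibrium for which, conditional on an event of positive probability, the expected distance from the equilibrium in period $n$ is $O((\log n)^{-1/2})$. Such an event exists for all positive initial propensities, and for suitable ones its probability is arbitrarily close to one. The game has small stakes, meaning that all payoffs are close to a positive constant. We prove that among games with sufficiently small stakes this rate is optimal, whether the unstable equilibrium is interior or on the boundary.

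*Journal of Economic Literature* classification numbers: C72, C73, D83

Keywords: Reinforcement learning, stochastic approximation, convergence in probability, homoclinic orbit.

## 1 Introduction

Learning theory is often used to decide which equilibria can be discarded as predictions. For the reinforcement model of Erev and Roth (1998), the basic result is Theorem 1 of Hopkins and Posch (2005). It excludes two kinds of limit: rest points that are not Nash equilibria, and Nash equilibria that are linearly unstable under the adjusted replicator dynamics. But the theorem concerns entire infinite histories, whereas an experimenter observes many groups at a given late date. Could most groups be close to an unstable equilibrium, whichever late date is chosen?

In this paper we show that they could. We give a three player game with a linearly unstable equilibrium $\bar x$ and an event $\mathcal E$ of positive probability such that the mixed strategies $x_n$ satisfy
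$$E\big[\,|x_n-\bar x|\;\big|\;\mathcal E\,\big]=O\big((\log n)^{-1/2}\big).$$
The game is not generic: one payoff parameter is tuned, and $\bar x$ lies on a curve of equilibria. We then prove a matching lower bound. In any game with sufficiently small stakes, a class that includes the example, $O$ cannot be replaced by $o$ for any linearly unstable rest point or any event of positive probability. Throughout, payoffs are positive and deterministic.

The general theory of nonconvergence to unstable points is due to Pemantle (1990), Brandière (1998) and Benaïm (1999), among others, and has been corrected and extended by Raimond and Tarrès (2023). Like the work of Beggs (2005) on the Erev–Roth model, it concerns sample paths. For differential equations it is classical that an orbit attracted to a loop of saddle connections spends most of its time near the saddles (see Gaunersdorfer, 1992). Benaïm and Schreiber (2000) relate time averages of stochastic processes to invariant measures of the associated flow. We know of no earlier example of convergence in probability to a linearly unstable equilibrium under reinforcement learning, or of a lower bound on its speed.

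There are two obstacles to using the classical picture. First, the replicator dynamics preserve volume (Eshel and Akin, 1983; Hofbauer and Sigmund, 1998), so the attraction has to come from differences in the players' learning speeds. Second, convergence at given dates needs more than convergence of time averages: the dates of departure from equilibrium must be spread out across histories.

In the next section, we present the model and the game. Section 3 proves convergence in probability, using a volume estimate valid for all games with small stakes. Section 4 applies the same estimate to obtain the lower bound.

## 2 The Problem with Rare Departures

There are $N$ players. Player $i$ has $m^i\ge2$ actions and payoff $u^i(s)>0$ at the action profile $s$. In period $n\geq 1$ she has propensities $q^i_{jn}>0$ and, independently of the others, chooses action $j$ with probability
$$x^i_{jn}=q^i_{jn}/Q^i_n,\qquad Q^i_n=\sum_jq^i_{jn}.\tag{1}$$
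Her payoff is then added to the propensity of the chosen action. Let $\mathcal F_n$ be generated by $q_1,\dots,q_n$, and let $\Delta$ be the set of mixed profiles, of dimension $D$. Write $u^i_j(x)$ for the expected payoff of action $j$, and $\bar u^i(x)=\sum_jx^i_ju^i_j(x)$.

Put $Z^i_n=Q^i_n/n$. When $s$ is played, the increment of $(x^i_j,Z^i)$ is
$$\frac1n\left(\frac{u^i(s)}{Z^i}\big(1_{\{s^i=j\}}-x^i_j\big),\ u^i(s)-Z^i\right)+O(n^{-2}).\tag{2}$$
As in Beggs (2005) and Hopkins and Posch (2005), the mean motion in the time $t=\log n$ is therefore
$$\dot x^i_j=x^i_j\big(u^i_j(x)-\bar u^i(x)\big)/Z^i,\qquad \dot Z^i=\bar u^i(x)-Z^i.\tag{3}$$
Replacing $Z^i$ in the first equation by $1$ gives the standard replicator dynamics. Replacing it by $\bar u^i(x)$ gives the adjusted dynamics. A rest point is *linearly unstable* if the Jacobian there has an eigenvalue with positive real part.

**Definition 1** *A profile $\bar x$ is attainable in probability if there is an event $\mathcal E$ of positive probability such that $x_n\to\bar x$ in probability under $\Pr(\cdot\mid\mathcal E)$.*

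We measure the cumulative departure from $\bar x$ by
$$A_n=\sum_{k\le n}|x_k-\bar x|^2/k.$$
For profiles that are not Nash equilibria, the weaker notion of convergence changes nothing. This follows from a variant of the martingale arguments of Beggs and of Hopkins and Posch.

**Lemma 1** *Almost surely, $\log x^i_{jn}-\sum_{k<n}\big(u^i_j(x_k)-\bar u^i(x_k)\big)/Q^i_k$ converges to a finite limit.*

**Proof:** Let $\theta_k=(q^i_{j,k+1}-q^i_{jk})/q^i_{jk}$. The positive increments of $q^i_j$ are bounded above and away from zero, so $\sum\theta_k^2$ is bounded by a constant. Hence $\log q^i_{jn}-\sum_{k<n}\theta_k$ converges. So does the $L^2$-bounded martingale $\sum_k(\theta_k-u^i_j(x_k)/Q^i_k)$. Argue in the same way for $Q^i_n$ and subtract. ∎

**Proposition 1** *If $\bar x$ is not a Nash equilibrium, then $\liminf A_n/\log n>0$ almost surely, and $\bar x$ is not attainable in probability.*

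**Proof:** For some $i,j$ and $c,C>0$ we have $u^i_j(x)-\bar u^i(x)\ge c-C|x-\bar x|^2$ on $\Delta$. Since $Q^i_k$ is of exact order $k$ and $\log x^i_{jn}\le0$, Lemma 1 gives the first claim. Attainability would give $E[A_n\mid\mathcal E]=o(\log n)$, contradicting Fatou's lemma. ∎

Unstable Nash equilibria are different. From now on we consider games with *small stakes*,
$$u^i=1+\varepsilon v^i,\qquad |v^i|\le9,\tag{4}$$
where $\varepsilon>0$ is small. Multiplying payoffs and propensities by a common factor does not affect play. So every game takes this form once a large enough constant is added to its payoffs.

In our example, players 1 and 2 choose $a_1,a_2\in\{0,1\}$ and player 3 chooses $\sigma\in\{-1,1\}$. The vector $(v^1,v^2,v^3)$ is $\sigma$ times the entry of the table
$$\begin{array}{c|cc}
 &a_2=0&a_2=1\\ \hline
a_1=0&(0,\,0,\,-1)&(-b,\,9,\,2)\\
a_1=1&(9,\,-b,\,2)&(-b,\,-b,\,-3)
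\end{array}\tag{5}$$
where $1<b<3$. With $p_i=\Pr(a_i=1)$ and $Y=E\sigma$, the expected values are
$$\bar v^1=Y\big(9p_1(1-p_2)-bp_2\big),\quad \bar v^2=Y\big(9p_2(1-p_1)-bp_1\big),\quad \bar v^3=-Yd(p_1,p_2),$$
where $d=1-3p_1-3p_2+8p_1p_2$.

At the profile $\bar x$ given by $p_1=p_2=1/4$ and $Y=0$, everyone is indifferent and has expected payoff $1$. Both replicator dynamics have eigenvalues $0,\pm\lambda$ there, with $\lambda=9\varepsilon/\sqrt{32}$. Thus $\bar x$ is a linearly unstable Nash equilibrium.

Informally, the example works as follows. The parameter $b$ does not affect incentives, but it does affect learning speeds. We tune it so that an orbit leaving $\bar x$ returns to $\bar x$. Each circuit brings play closer to this loop by a constant factor, so the $k$th stay near $\bar x$ lasts a time proportional to $k$. The $k$th departure then occurs when $\log n\approx\alpha(k+S)^2$, where $\alpha$ is a constant and $S$ is a random phase. A group is away from equilibrium at date $n$ only if $S$ lies in a set of length about $(\log n)^{-1/2}$. We must show that $S$ does not concentrate on such sets, although the noise vanishes rapidly.

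## 3 The Main Result

**Theorem 1** *For every sufficiently small $\varepsilon>0$ there is $b\in(1,3)$ such that the following holds in the game (4)–(5). For any positive initial propensities there are an event $\mathcal E$ of positive probability and a constant $C$ such that, for all $n\ge2$,*

*A) $E\big[\,|x_n-\bar x|\mid\mathcal E\,\big]\le C(\log n)^{-1/2}$;*

*B) $A_n\le C(\log n)^{1/2}$ on $\mathcal E$.*

*In particular, the linearly unstable equilibrium $\bar x$ is attainable in probability. The initial propensities can be chosen to make $\Pr(\mathcal E)$ arbitrarily close to one.*

Lemmas 2 and 3 reduce the learning process to a flow on $\Delta$, and Proposition 2 bounds probabilities by volumes. These results hold for all games (4) with $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ depends only on the numbers of players and actions. Lemmas 4 and 5 then analyse the example. "Smooth" means of a fixed, sufficiently high, finite order of differentiability.

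Let $\mathcal Z=[1-10\varepsilon,1+10\varepsilon]^N$. From some deterministic date on, $Z_n\in\mathcal Z$.

**Lemma 2** *There are smooth maps $\zeta:\Delta\to\mathcal Z$ and $\pi:\Delta\times\mathcal Z\to\Delta$, depending smoothly on $(\varepsilon,v)$, with the following properties.*

*(a) The graph of $\zeta$ is invariant under (3), contains the rest points of (3), and respects every symmetry of the game. Moreover, $\zeta^i=1+\varepsilon\bar v^i+O(\varepsilon^2)$.*

*(b) The map $\pi$ sends solutions of (3) to solutions of*
$$\dot x^i_j=G^i_j(x):=x^i_j\big(u^i_j(x)-\bar u^i(x)\big)/\zeta^i(x).\tag{6}$$
*Moreover, $|\pi(x,Z)-x|\le C|Z-\zeta(x)|$ and $\pi^i_j=x^i_j(1+O(\varepsilon))$.*

*The $O$ estimates are uniform and hold also for the first three derivatives.*

**Proof:** We use Fenichel's theorem (Fenichel, 1979, Theorem 9.1; Jones, 1995) in the following form. Consider a $C^\infty$ system
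$$\dot x=\varepsilon f_1(x,Z),\qquad \dot Z=1-Z+\varepsilon f_2(x,Z),$$
with $x$ and any parameters in a neighbourhood of a compact set. For small $\varepsilon$ it has a locally invariant graph $Z=\zeta(x)$. There is also a projection $\pi$ along stable fibres, defined in a fixed neighbourhood of $Z=1$. This satisfies $\pi(x,\zeta(x))=x$ and sends solutions to solutions of $\dot x=\varepsilon f_1(x,\zeta(x))$. Both maps are jointly smooth in their arguments, $\varepsilon$ and the parameters. At $\varepsilon=0$ they are $\zeta=1$ and $\pi=x$.

System (3) has this form. Invariance gives $\zeta=1+\varepsilon\bar v-D\zeta\,G$, and hence the expansion in (a). It also shows that $z=Z-\zeta(x)$ obeys
$$\dot z=-z+O(\varepsilon|z|).\tag{7}$$
So the graph consists exactly of the states whose backward orbits remain in $\Delta\times\mathcal Z$. This proves the rest of (a).

Suppose $x^i_j=0$. By (7), $\pi^i_j=O(e^{-t/2})$ along the forward orbit. Under (6), a nonzero coordinate decays at exponential rate at most $O(\varepsilon)$, so $\pi^i_j=0$. Since $\pi-x$ and its derivatives are $O(\varepsilon)$, division by $x^i_j$ gives the last estimate. ∎

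Let $\phi$ be the flow of (6), and put $\pi_n=\pi(x_n,Z_n)$. Let $\pi(t)$ be the piecewise linear path with $\pi(\log n)=\pi_n$. Define $\mathcal T(n_0)$ to be the event that
$$|\pi(t+T)-\phi_T(\pi(t))|\le e^{T-0.4t}\quad\text{for all }t\ge\log n_0,\ T\ge0.\tag{8}$$
Call the state in period $n$ *regular* if
$$\min_{i,j}x^i_{jn}\ge n^{-0.01}\quad\text{and}\quad|Z_n-\zeta(x_n)|\le n^{-0.4}.$$
Let $\Omega(n_0)$ be the event that $\mathcal T(n_0)$ holds and all states from period $n_0$ on are regular.

**Lemma 3** *As $n_0\to\infty$, $\Pr(\Omega(n_0))\to1$, and $\Pr(\mathcal T(n_0)\mid\mathcal F_{n_0})\to1$ uniformly over states in $\Delta\times\mathcal Z$. The partial sums of $\sum_kG(\pi_k)/k$ are almost surely bounded.*

**Proof:** By (2), Lemma 2 and Taylor's formula,
$$\pi_{n+1}-\pi_n=\big(G(\pi_n)+\omega_n\big)/n+O(n^{-2}),\tag{9}$$
where the $\omega_n$ are bounded martingale differences. Summing gives the last claim. By the maximal form of Azuma's inequality,
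$$\Pr\Big(\sup_{k\ge n}\Big|\sum_{j=n}^k\omega_j/j\Big|>n^{-0.45}\;\Big|\;\mathcal F_n\Big)\le Ce^{-cn^{0.1}}.$$
These bounds are summable, and $G$ has Lipschitz constant at most one. Gronwall's inequality now gives the claim about $\mathcal T(n_0)$.

The sequence $z_n=Z_n-\zeta(x_n)$ satisfies a recursion like (9), with drift (7) and bounded noise $\omega'_n$. Almost surely $\sum_{k\ge n}\omega'_k/k=O(n^{-0.45})$. Thus $\tilde z_n=z_n+\sum_{k\ge n}\omega'_k/k$ satisfies
$$|\tilde z_{n+1}|\le\big(1-\tfrac1{2n}\big)|\tilde z_n|+O(n^{-1.45}),$$
and so $z_n=O(n^{-0.45})$. Finally, Lemma 1 gives $\log x^i_{jn}\ge-C\varepsilon\log n-O(1)$. Hence almost surely all late states are regular. ∎

We now use the coordinates $y^i_j=\log(x^i_j/x^i_{m^i})$, $j<m^i$, on the interior of $\Delta$. Let $y_n\in\mathbb R^D$ be the coordinates of $\pi_n$. The field (6) becomes
$$g^i_j=(u^i_j-u^i_{m^i})/\zeta^i,$$
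which is $O(\varepsilon)$ together with its first two derivatives. Put
$$W_n=\exp\sum_{n_0\le k<n}\operatorname{div}g(y_k)/k.$$
This measures the change of volume along the path. The next result says that probability can concentrate only as fast as volume contracts.

**Proposition 2** *For each sufficiently large $n_0$ there is a constant $C$ such that, for all $n\ge n_0$ and all Borel sets $B\subset\mathbb R^D$,*
$$E\big[W_n1_{\Omega(n_0)}1_{\{y_n\in B\}}\big]\le C\operatorname{vol}(B^+),$$
*where $B^+$ is the $n^{-0.6}$-neighbourhood of $B$.*

**Proof:** We use a discrete maximum principle for a smoothed density. Let $K_n$ be the centred Gaussian density with covariance $r^2I$, where $r=n^{-0.6}$. Let $I_n$ be the indicator that the states in periods $n_0,\dots,n$ are regular, and set
$$\psi_n(y)=E\big[I_nW_nK_n(y_n-y)\big].$$
It suffices to bound $\psi_n$ uniformly in $n$ and $y$, and then integrate over $B^+$.

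*Step 1: moments of an increment.* Consider a regular state and let $\xi=y_{n+1}-y_n$. By (2), (9) and Lemma 2,
$$\xi=V/n+O(n^{-1.98}),\qquad E[\xi\mid\mathcal F_n]=g(y_n)/n+O(n^{-1.98}).$$
Here $V$ is a function of $(x,Z)$ and the profile $s$ played, of the form
$$V^i_j=\frac{u^i(s)}{Z^i}\left(\frac{1_{\{s^i=j\}}}{x^i_j}-\frac{1_{\{s^i=m^i\}}}{x^i_{m^i}}\right)+O(\varepsilon).$$
In particular $|\xi|=O(n^{-0.99})$.

Let $\mathsf M(x,Z)=E[VV^\top]$. The bracketed vectors are centred, independent across players, and have covariance at least the identity. Their prefactors are $1+O(\varepsilon)$. Hence $\mathsf M\ge I/2$ for small $\varepsilon$. Where all $x^i_j\ge n^{-0.01}/2$, we have $\mathsf M=O(n^{0.02})$, and its Lipschitz constant is $O(n^{0.03})$.

Fix $y$ and write $y_n-y=rw$. Regular states with $|w|>\log n$ contribute $O(n^{-2})$ to $\psi_{n+1}(y)$, because $W_n$ grows at most polynomially. Suppose then that $|w|\le\log n$. Write $\mathsf M(y)$ for the value of $\mathsf M$ at the point of the graph of $\zeta$ with coordinates $y$. That point is within $O(n^{-0.4})$ of $(x_n,Z_n)$, so
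$$E[\xi\xi^\top\mid\mathcal F_n]=\mathsf M(y)/n^2+O(n^{-2.37}).$$

*Step 2: expansion of the kernel.* For a matrix $\mathsf B$ let $\Lambda(\mathsf B)=w\cdot\mathsf Bw-\operatorname{tr}\mathsf B$. For any vector $\xi$ of size $O(n^{-0.99})$,
$$\frac{K_n(rw+\xi)}{K_n(rw)}=1-\frac{w\cdot\xi}r+\frac{\Lambda(\xi\xi^\top)}{2r^2}+O(n^{-1.1}).\tag{10}$$
Also,
$$\frac{K_{n+1}(rw+\xi)}{K_n(rw+\xi)}=1-\frac{0.6\Lambda(I)}n+O(n^{-1.1}),\qquad\frac{W_{n+1}}{W_n}=1+\frac{\operatorname{tr}Dg(y)}n+O(n^{-1.1}).$$
Multiply these expansions, take expectations, and use $g(y_n)=g(y)+rDg(y)w+O(r^2\log^2n)$. This gives
$$\frac{E[W_{n+1}K_{n+1}(y_{n+1}-y)\mid\mathcal F_n]}{W_nK_n(rw)}=1-\frac{w\cdot g(y)}{nr}+\frac{\Lambda(\mathsf S)}{2n^2r^2}+O(n^{-1.1}),\tag{11}$$
where
$$\mathsf S=\mathsf M(y)-n^{-0.2}\big(Dg(y)+Dg(y)^\top+1.2I\big).$$

*Step 3: comparison with an average.* For large $n$ the matrix $\mathsf S-g(y)g(y)^\top$ is positive definite. Let $\varsigma$ be a vector of independent random signs, independent of the learning process, and put
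$$\xi'=\big(g(y)+(\mathsf S-g(y)g(y)^\top)^{1/2}\varsigma\big)/n.$$
The law of $\xi'$ depends only on $n$ and $y$. It has mean $g(y)/n$, second moment $\mathsf S/n^2$ and size $O(n^{-0.99})$. By (10), the mean of $K_n(rw+\xi')/K_n(rw)$ also has the expansion (11). That expansion is uniformly $1+o(1)$. Therefore
$$\psi_{n+1}(y)\le(1+Cn^{-1.1})E\psi_n(y-\xi')+Cn^{-2}\le(1+Cn^{-1.1})\sup\psi_n+Cn^{-2}.$$
If no regular state has $|w|\le\log n$, the final bound already follows from Step 1. The errors are summable, so $\sup\psi_n$ is bounded. ∎

We turn to the example. Put $Y=\tanh\eta$ and $\delta=\log(p_1/p_2)$. Equation (6) reads
$$\frac{\dot p_i}{p_i}=\frac{9\varepsilon Y(1-p_1)(1-p_2)}{\zeta^i}\quad(i=1,2),\qquad\dot\eta=-\frac{\varepsilon\,d(p_1,p_2)}{\zeta^3}.\tag{12}$$
By symmetry, $\zeta^1=\zeta^2$ when $\delta=0$. So $\dot\delta=\gamma\delta$ for a smooth function $\gamma$ that vanishes when $Y=0$. On the invariant plane $p_1=p_2=p$, Lemma 2 and the identity $\bar v^1-\bar v^2=(9+b)Y(p_1-p_2)$ give
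$$\gamma=-9\varepsilon^2(9+b)\,p(1-p)^2Y^2+O(\varepsilon^3|Y|).\tag{13}$$

Write $\operatorname{div}_0$ for the divergence of the field within this plane. It vanishes at $\bar x$. A smooth change of coordinates or of time alters the time integral of a divergence only by boundary terms, and these cancel on an orbit homoclinic to $\bar x$.

**Lemma 4** *For each sufficiently small $\varepsilon$ there is $b\in(1,3)$ such that the plane $\delta=0$ contains an interior orbit $\Gamma$ homoclinic to $\bar x$, and the numbers*
$$\kappa=\exp\int_\Gamma\operatorname{div}_0dt,\qquad\nu=\exp\int_\Gamma\gamma\,dt$$
*satisfy $0<\nu<\kappa<1$.*

**Proof:** Define $\chi$ by $d\chi=dp/(9p(1-p)^2)$, and a new time by $d\tau=\varepsilon\,dt/\zeta^3$. In the plane,
$$\frac{d\chi}{d\tau}=Y\frac{\zeta^3}{\zeta^1}=Y\big(1-\varepsilon Y\mu(p)+O(\varepsilon^2)\big),\qquad\frac{d\eta}{d\tau}=-(4p-1)(2p-1),\tag{14}$$
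where $\mu(p)=1+(3-b)p-p^2$.

At $\varepsilon=0$ this system is Hamiltonian, with $H=F(p)+\log\cosh\eta$, where $F(1/4)=0$ and
$$9F'(p)=\frac{(4p-1)(2p-1)}{p(1-p)^2}=\frac1p-\frac7{1-p}+\frac3{(1-p)^2}.$$
The function $F$ has a local maximum at $1/4$ and a local minimum at $1/2$, and it tends to infinity as $p\to1$. So the region $\mathcal D=\{p>1/4,\ H<0\}$ is bounded by a homoclinic loop $\Gamma_0$.

Let $P_1$ and $P_0$ be the means of $p$ over $\mathcal D$ with weights $Y^2\,dp\,d\eta$ and $(1-Y^2)\,dp\,d\eta$ respectively. We claim that
$$P_1>P_0.\tag{15}$$
The slice of $\mathcal D$ at height $\eta$ is an interval $(p_-,p_+)$ with $F(p_\pm)=-\ell$, where $\ell=\log\cosh\eta$. The function $F'$ is strictly convex, since
$$9F'''=\frac2{p^3}+\frac{18-14(1-p)}{(1-p)^4}>0.$$
Its integral over the slice is zero, so $F'(p_-)+F'(p_+)>0$. As $F'(p_-)<0<F'(p_+)$,
$$\frac{d(p_-+p_+)}{d\ell}=-\frac{F'(p_-)+F'(p_+)}{F'(p_-)F'(p_+)}>0.$$
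Thus the midpoint of the slice is strictly increasing in $Y^2$. Weighting by $Y^2$ raises the mean of $p$, and weighting by $1-Y^2$ lowers it. This proves (15).

We next use Melnikov's formula (Guckenheimer and Holmes, 1983, Section 4.5). For a smooth autonomous perturbation of a planar Hamiltonian loop, the signed gap between the stable and unstable branches is a fixed nonzero multiple of $\varepsilon M+O(\varepsilon^2)$. Here $M$ is the integral, over the enclosed region, of the divergence of the first order perturbation. For (14),
$$M=-\iint_{\mathcal D}Y^2\mu'(p)\,dp\,d\eta=-(3-b-2P_1)\iint_{\mathcal D}Y^2\,dp\,d\eta.$$
This changes sign at $b_0=3-2P_1\in(1,3)$. So the gap vanishes at some $b(\varepsilon)$ tending to $b_0$, which gives $\Gamma$.

As $\varepsilon\to0$, $\Gamma$ tends to $\Gamma_0$, with tails that decay exponentially in $\tau$ at a uniform rate. On $\Gamma_0$ we have $Y\,d\tau=d\chi$, and for any continuous $f$,
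$$\oint_{\Gamma_0}Yf(p)\,dp=\iint_{\mathcal D}f(p)(1-Y^2)\,dp\,d\eta.$$
Let $L=\iint_{\mathcal D}(1-Y^2)\,dp\,d\eta>0$. Dominated convergence, applied to (14) and (13), gives
$$\frac{\log\kappa}\varepsilon\to-\oint Y\mu'(p)\,dp=-2(P_1-P_0)L,\qquad\frac{\log\nu}\varepsilon\to-(9+b_0)L.$$
Since $0<2(P_1-P_0)<2<9+b_0$, the lemma follows. ∎

Fix such $\varepsilon$ and $b$. The rest points near $\bar x$ form the curve $\{Y=0,\ d=0\}$, which can be parametrised by $\delta$. By (12), each has eigenvalues $0,\pm\lambda(\delta)$, with $\lambda(0)=\lambda$. There are smooth, locally invariant centre-stable and centre-unstable manifolds, each containing this curve (Kelley, 1967). Straightening them gives local coordinates $(\xi_+,\xi_-,\delta)$ in which
$$\dot\xi_+=a_+\xi_+,\qquad\dot\xi_-=-a_-\xi_-,\qquad\dot\delta=\gamma\delta.$$
On the axis $\xi_+=\xi_-=0$ we have $a_+=a_-=\lambda(\delta)$ and $\gamma=0$. Shrink the chart so that $a_\pm\ge\lambda/2$. Choose signs so that $\Gamma$ leaves along $\xi_+>0$ and returns along $\xi_->0$.

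Put $w=\xi_+-\xi_-$. For a small $w_0>0$, let $\Sigma$ be a piece of $\{w=-w_0\}$ around $\Gamma$. On $\Sigma$ we use the coordinates $h=\xi_+\xi_-$ and $\delta$.

**Lemma 5** *For small $h>0$ and $|\delta|\le h$, the orbit from $(h,\delta)\in\Sigma$ returns to a point $(h',\delta')\in\Sigma$ after a time $T$, where*

*(a) $h'=\kappa h+O(h^{3/2}+|\delta|)$ and $\delta'=\nu\delta(1+O(\sqrt h))$;*

*(b) $\lambda T=\log(1/h)+\mathrm{const}+O(\sqrt h)$;*

*(c) $\int_0^T\operatorname{div}g\,dt=\log(\kappa\nu)+O(\sqrt h)$;*

*(d) at time $t\in[0,T]$ the distance from $\bar x$ is $O(h+e^{-\lambda t/2}+e^{-\lambda(T-t)/2})$.*

**Proof:** We first show that every smooth $f$ with $f(\bar x)=0$ satisfies
$$\int_0^Tf\,dt=\int_\Gamma f\,dt+O(\sqrt h).\tag{16}$$
During the passage from $w=-w_0$ to $w=w_0$, the speed $\dot w=a_+\xi_++a_-\xi_-$ is comparable to $R=\xi_++\xi_-$. If $f$ vanishes on the axis, write $f=f_+\xi_++f_-\xi_-$. Then $f\,dt=\Phi\,dw$, with
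$$\Phi=\frac{f_+\xi_++f_-\xi_-}{a_+\xi_++a_-\xi_-}.$$
The functions $\Phi$, $\partial_\delta\Phi$ and $R\,\partial_{\xi_\pm}\Phi$ are bounded. Taking $f=a_+-a_-$ and $f=\gamma$ shows that $\xi_+\xi_-$ and $\delta$ change only by bounded factors. Since $R^2=w^2+4\xi_+\xi_-$, the passage takes time $O(\log(1/h))$.

Compare the orbit with $\Gamma$ at the same value of $w$. The coordinates $\xi_\pm$ differ by $\min(\xi_+,\xi_-)\le Ch/|w|$, and $R\ge|w|$ between the two points. So the values of $\Phi$ differ by at most $C\min(1,h/w^2)+Ch$. The integral of this bound is $O(\sqrt h)$.

For general $f$, subtract its value at $(0,0,\delta)$. This is $O(h)$, and so contributes $O(h\log(1/h))$. After the passage, the orbit follows $\Gamma$ back to $\Sigma$ within distance $O(h)$, taking a time that is constant up to $O(h)$. This proves (16).

Taking $f=\gamma$ gives the formula for $\delta'$. Taking $f=\operatorname{div}g$ gives (c), since $\int_\Gamma\operatorname{div}g\,dt=\int_\Gamma(\operatorname{div}_0+\gamma)\,dt$.

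The estimate for the passage alone, with $f=a_+-a_-$, shows that the exit value of $\xi_+\xi_-$ is a constant times $h(1+O(\sqrt h))$. The remaining map back to $\Sigma$ is smooth. Hence $h'=\kappa'h+O(h^{3/2}+|\delta|)$ for some $\kappa'$. When $\delta=0$, Liouville's formula gives
$$dh'/dh=(1+O(h))\exp\int_0^T\operatorname{div}_0dt,$$
which tends to $\kappa$ by (16). So $\kappa'=\kappa$.

Over the passage, $\int a_+\,dt$ equals the change in $\log\xi_+$, which is $\log(w_0^2/h)+O(h)$. The passage estimate with $f=a_+-\lambda$ now gives (b). Finally, (d) follows from $a_\pm\ge\lambda/2$. ∎

**Proof of Theorem 1.** *Step 1: following the loop.* Fix numbers $\nu<\nu_+<\kappa_-<\kappa<\kappa_+<1$, and put $\beta=\lambda/20<1/6$. Let
$$\mathcal C=\{(h,\delta)\in\Sigma:0<h<h_*,\ |\delta|<\theta h\}.$$
By Lemma 5, we can choose first $\theta$ and then $h_*$ so small that the following holds. If $(h,\delta)\in\mathcal C$, and $(h'',\delta'')$ is within $h^2$ of its return point, then
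$$\kappa_-h\le h''\le\kappa_+h,\qquad\frac{|\delta''|}{h''}\le\frac{\nu_+}{\kappa_-}\frac{|\delta|}h+\frac h{\kappa_-}<\theta.\tag{17}$$
We also require that $T\ge3$ and $\beta(T-1)\ge\log(1/\kappa_-)$ on $\mathcal C$.

Suppose $\mathcal T(n_0)$ holds with $n_0$ large. Suppose also that at a time $t_k\ge\log n_0$,
$$\pi(t_k)=(h_k,\delta_k)\in\mathcal C,\qquad h_k\ge e^{-\beta t_k}.\tag{18}$$
The return time of this point satisfies $T\le t_k/20+O(1)$. By (8), the path follows its orbit within $O(e^{-0.35t_k})$ until time $t_k+T+1$. The orbit crosses $\Sigma$ transversally. So the path meets $\Sigma$ at a time $t_{k+1}$ and a point $(h_{k+1},\delta_{k+1})$ that differ from $t_k+T$ and $(h_k',\delta_k')$ by at most
$$e^{-t_k/3}\le h_k^2.$$
We take the first such time. By (17) and the requirement on $T$, (18) holds for $k+1$.

To start the induction, take a point $x^*$ whose orbit reaches $\mathcal C$ after a short positive time, and a small neighbourhood $U$ of $x^*$. For large $n_0$, on the event
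$$\mathcal E_0=\{\pi_{n_0}\in U\}\cap\mathcal T(n_0),$$
the path meets a fixed compact subset of $\mathcal C$ at a time $t_0\in[\log n_0,\log n_0+1]$. Thus (18) holds for every $k$ on $\mathcal E_0$.

*Step 2: the event.* Given $x\in\Delta$, choose a sequence of action profiles whose frequencies tend to the product distribution $x$. Every finite initial segment has positive probability. Along the sequence, $(x_n,Z_n)$ tends to $(\hat x,\bar u(x))$, where $\hat x^i_j=x^i_ju^i_j(x)/\bar u^i(x)$.

The map $x\mapsto\pi(\hat x,\bar u(x))$ is continuous and within $O(\varepsilon)$ of the identity. By Brouwer's theorem its image contains $x^*$, which lies near the interior point $\bar x$. Hence $\Pr(\pi_{n_0}\in U)>0$ for all large $n_0$, and Lemma 3 gives $\Pr(\mathcal E_0)>0$. Put
$$\mathcal E=\mathcal E_0\cap\Omega(n_1),$$
with $n_1$ so large that $\Pr(\mathcal E)$ is as close to $\Pr(\mathcal E_0)$ as we wish. We will apply Proposition 2 with starting date $n_1$.

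If instead play starts in period $n_0$ with propensities $q^i_j=n_0\zeta^i(x^*)x^{*i}_j$, then $\pi_{n_0}=x^*$. By Lemma 3, $\Pr(\mathcal E_0)\to1$ as $n_0\to\infty$. Relabelling period $n_0$ as period 1 affects only the constant in the theorem, so this will give its last assertion.

*Step 3: the dates of departure.* All constants below are deterministic. By (17), $h_k$ and $|\delta_k|/h_k$ decay geometrically on $\mathcal E$. Lemma 5(a) then gives $h_{k+1}=\kappa h_k(1+O(\varrho^k))$ for some $\varrho<1$. Hence
$$h_k=\Theta\kappa^k\big(1+O(\varrho^k)\big)\tag{19}$$
for a random variable $\Theta$ with $|\log\Theta|\le C$. Summing Lemma 5(b) gives
$$t_k=\alpha(k+S)^2+O(1),\qquad\alpha=\frac{\log(1/\kappa)}{2\lambda},\qquad S=\mathrm{const}+\frac{\log\Theta}{\log\kappa}.\tag{20}$$
The errors $e^{-t_k/3}$ therefore decay faster than any geometric sequence. The sum defining $\log W_n$ differs from the corresponding integral along $\pi(t)$ by $O(1)$. So parts (a) and (c) of Lemma 5 give
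$$|\delta_k|\le C\nu^k,\qquad W_n\ge c(\kappa\nu)^k\quad\text{when }t_k\le\log n\le t_k+2.\tag{21}$$

*Step 4: departures are spread out.* Let $J_l$ be the event that $\mathcal E$ holds and $t_k\in(l-1,l]$ for some $k$. We claim that
$$\Pr(J_l)\le Cl^{-1/2}\qquad(l=1,2,\dots).\tag{22}$$
It suffices to treat large $l$. On $J_l$, (20) implies
$$\big|k+S-\sqrt{l/\alpha}\big|\le Cl^{-1/2}.$$
Since $S$ is bounded, only boundedly many values of $k$ are possible, each of exact order $\sqrt l$.

Fix one of them. Then $\Theta$ lies in a deterministic interval of length $O(l^{-1/2})$. By (19) and (21), $(h_k,\delta_k)$ lies in a deterministic rectangle with sides $C\kappa^kl^{-1/2}$ and $C\nu^k$.

Let $n=\lceil e^l\rceil$. By (8), $y_n$ lies in the set $B$ of points within $Ce^{-l/3}$ of the tube swept out by this rectangle in two units of time. Both $e^{-l/3}$ and $n^{-0.6}$ are negligible beside the sides of the rectangle, which are at least $e^{-C\sqrt l}$. Hence
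$$\operatorname{vol}(B^+)\le C(\kappa\nu)^kl^{-1/2}.$$
Apply Proposition 2. The factor $(\kappa\nu)^k$ cancels against the lower bound on $W_n$ in (21), and (22) follows.

*Step 5: conclusion.* Let $n$ be large and $t=\log n\in[t_k,t_{k+1}]$. By Lemma 5(d), (19), (20) and regularity, on $\mathcal E$ we have
$$|x_n-\bar x|\le C\big(e^{-\lambda(t-t_k)/2}+e^{-\lambda(t_{k+1}-t)/2}+e^{-c\sqrt t}\big).$$
Each circuit thus adds a bounded amount to $A_n$. There are $O(\sqrt t)$ circuits by time $t$, which proves B. By (22),
$$E\big[1_{\mathcal E}|x_n-\bar x|\big]\le C\sum_{l\ge1}l^{-1/2}e^{-\lambda|t-l|/2}+Ce^{-c\sqrt t}=O(t^{-1/2}),$$
which proves A. ∎

## 4 An Application

Proposition 2 also limits what any other example with small stakes can achieve. A long stay near an unstable point requires the process to hit a set of small volume. But volume contracts appreciably only while the process is away from that point. Balancing the two effects gives the exponent $1/2$.

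**Theorem 2** *Given the numbers of players and actions, there is $\varepsilon_0>0$ with the following property. Let $\bar x\in\Delta$ be a rest point of a game (4) with $\varepsilon\le\varepsilon_0$, linearly unstable under the adjusted replicator dynamics. Then, from any positive initial propensities,*
$$\liminf_{n\to\infty}\frac{A_n}{\sqrt{\log n}}>0\quad\text{almost surely.}$$
*Consequently, for every event $\mathcal E$ of positive probability,*
$$\limsup_{n\to\infty}\sqrt{\log n}\;E\big[\,|x_n-\bar x|^2\mid\mathcal E\,\big]>0.$$

As $\Delta$ is bounded, the last inequality holds also without the square. So both rates in Theorem 1 are optimal in this class.

**Proof:** The second claim follows from the first by Fatou's lemma, since its failure would give $E[A_n\mid\mathcal E]=o(\sqrt{\log n})$. By Proposition 1, we may assume that $\bar x$ is a Nash equilibrium.

*Step 1: contraction requires departure.* The payoffs $u^i_j$ do not depend on $x^i$. Therefore
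$$\operatorname{div}g=-\sum_iG^i\cdot\nabla_{x^i}\log\zeta^i=a(x)\cdot G(x),$$
where $a$ is smooth on $\Delta$. Since $G(\bar x)=0$, this equals $a(\bar x)\cdot G(x)+O(|x-\bar x|^2)$. By Lemma 3, the first term makes an almost surely bounded contribution to $\log W_n$. On $\Omega(n_0)$ we also have $|\pi_k-x_k|=O(k^{-0.4})$.

So there is a constant $C_0>0$, depending only on the game and $\bar x$, such that the event
$$\Omega'=\Omega(n_0)\cap\{\log W_n\ge-C_0A_n-C_1\text{ for all }n\ge n_0\}$$
has probability arbitrarily close to one for suitable $n_0$ and $C_1$. It suffices to work on $\Omega'$.

*Step 2: long stays require small volume.* By Lemma 2(a), $\zeta(\bar x)=\bar u(\bar x)$. Hence $J=DG(\bar x)$ is the Jacobian of the adjusted dynamics. Let $E^u$ be its unstable subspace and $E^{cs}$ the complementary invariant subspace. Choose $\lambda_1>0$ and Euclidean norms in which $J$ expands $E^u$ at rate at least $4\lambda_1$, and $E^{cs}$ at rate at most $\lambda_1$.

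For small $\rho>0$, let $B_T\subset\Delta$ be the set of points whose orbits stay within $2\rho$ of $\bar x$ during $[0,T]$. The difference $\xi$ of two such orbits satisfies $\dot\xi=J\xi+O(\rho|\xi|)$. The cone $|\xi^{cs}|\le|\xi^u|$ is therefore forward invariant, and in it $|\xi^u|$ grows at rate at least $\lambda_1$. So $B_T$ meets each translate of $E^u$ in a set of diameter $O(e^{-\lambda_1T})$.

If $\bar x^i_j=0$, the coordinate $x^i_j$ is a left eigenvector of $J$ with eigenvalue $(u^i_j-\bar u^i)/\bar u^i\le0$. It therefore vanishes on $E^u$, as in Lemma 3 of Hopkins and Posch (2005). Volume in the $y$ coordinates has density proportional to $1/\prod_{i,j}x^i_j$ in $x$. Near $\bar x$, only the factors belonging to unused actions are unbounded. Integrating first with those coordinates fixed gives
$$\operatorname{vol}\big(B_T\cap\{\min x^i_j\ge1/n\}\big)\le C(\log n)^De^{-\lambda_1T}.\tag{23}$$

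*Step 3: forced departures.* Fix a small $\beta>0$. For integer $l$ put $n=\lceil e^l\rceil$ and $T_l=2C_0\beta\sqrt l/\lambda_1$. Let $F_l$ be the event that $\Omega'$ holds, that $A_n\le\beta\sqrt l$, and that $|x_k-\bar x|\le\rho$ for all $n\le k\le ne^{T_l+1}$.

For large $l$, on $F_l$ the whole $n^{-0.6}$-ball about $y_n$ lies in the set in (23) with $T=T_l$. This follows from regularity, (8) and Gronwall's inequality, since $e^{T_l}n^{-0.4}\to0$. Apply Proposition 2 to the set of centres of balls with this property. We obtain
$$\Pr(F_l)\le Cl^De^{C_0\beta\sqrt l-\lambda_1T_l}=Cl^De^{-C_0\beta\sqrt l}.$$
By the Borel–Cantelli lemma, almost surely only finitely many $F_l$ occur.

*Step 4: counting.* Suppose that on $\Omega'$ we have $A_n\le\beta\sqrt{t/2}$ for some very large $t=\log n$. For every integer $l\in[t/2,t]$ we then have $A_{\lceil e^l\rceil}\le\beta\sqrt l$. As $F_l$ fails, there is a period $k$ with
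$$l\le\log k\le l+T_l+2,\qquad|x_k-\bar x|>\rho.$$
Since $|x_{j+1}-x_j|=O(1/j)$, periods $k$ to $2k$ contribute at least some $c_0>0$ to the sum defining $A$. The constant $c_0$ does not depend on $\beta$.

The interval $[t/2,t]$ contains at least $\lambda_1\sqrt t/(5C_0\beta)$ disjoint windows $[l,l+T_l+3]$. Hence
$$\beta\sqrt{t/2}\ge A_n\ge\frac{c_0\lambda_1\sqrt t}{5C_0\beta}.$$
This is false if $\beta$ was chosen small enough. So $\liminf A_n/\sqrt{\log n}\ge\beta/\sqrt2$ almost surely on $\Omega'$. ∎

The two kinds of limit excluded by Hopkins and Posch thus behave differently. A profile that is not a Nash equilibrium is unattainable even in probability. A linearly unstable Nash equilibrium can be attained in probability, and with small stakes the best possible rate is $(\log n)^{-1/2}$.

Some questions remain open. We do not know whether there is an example with two players, or with an isolated equilibrium, or with $\Pr(\mathcal E)=1$. Nor do we know whether Theorem 2 holds for large stakes, where the reduction in Lemma 2 is not available.
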